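# Bayesian P-splines contract slowly at increasing Weibull hazards in cure survival models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the promotion time cure model, the baseline log-hazard is often given a Bayesian P-spline prior, so that many equidistant knots and a roughness penalty replace model selection. We show that this costs a power of the sample size $n$ when the true baseline hazard behaves like $t^{k-1}$ at the origin with $k>1$, as an increasing Weibull hazard does. Covariates and regression parameters are assumed bounded, and the censoring time has an atom at the end of the study. For cubic splines and a penalty of order $r\le 3$, let $\delta_n=n^{-rk/\{(2r+1)k+2r-1\}}$. With at least $n\delta_n^2$ knot intervals, the posterior cannot contract faster than $\delta_n$ in Hellinger loss, whatever the penalty and ridge parameters, even if they are chosen from the data. With the usual robust hyperprior, at most polynomially many knots, a suitably small ridge and no constrained coefficient, the rate is exactly $\delta_n$, and it is no better on any subinterval. For $k=2$ and $r=3$ this rate is $n^{-6/19}$, whereas a piecewise exponential model with a prior on the number of intervals attains $n^{-1/3}$ up to a logarithm. Adding $\log t$ to the spline basis, with a small enough ridge, gives the rate $(\log n/n)^{1/2}$ at such a Weibull baseline.

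## 1. Introduction

Cure survival models allow part of a population never to experience the event under study. In the promotion time model (Yakovlev and Tsodikov, 1996; Chen, Ibrahim and Sinha, 1999), a subject fails at the first of a Poisson number of latent times. With a Cox model for these times, the population survival function is

$$
S_p(t\mid w)=\exp\left[-\theta\left\{1-e^{-\rho H(t)}\right\}\right],\qquad \theta=e^{\beta_0+x^T\beta},\quad \rho=e^{z^T\gamma},\tag{1}
$$

where $w=(x,z)$ collects the covariates and $H$ is the cumulative baseline hazard.

Yin and Ibrahim (2005) use a piecewise exponential baseline and select its number of intervals. Bremhorst and Lambert (2016) remove this selection step. They expand the baseline log-hazard in many cubic B-splines and penalize differences of the coefficients (Eilers and Marx, 1996; Lang and Brezger, 2004), arguing that all large numbers of knots give similar results. Their simulations use a Weibull baseline. The specification remains in use: see Gressani, Faes and Hens (2022) and Lewczuk et al. (2026).

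Bach and Klein (2021) obtain nearly optimal upper bounds for Bayesian penalized splines in Gaussian regression, with hyperpriors that depend on $n$. Lower bounds for Gaussian priors go back to Castillo (2008), and Rousseau and Szabó (2017) study priors with a random or estimated scale. Such priors are known to adapt poorly to local irregularity. Agapiou and Wang (2024) prove a worst-case lower bound over Besov balls in the white noise model. Closest to the present work, Ročková and Rousseau (2024) show in regression that a function which is rough on half of its domain also slows hierarchical Gaussian wavelet priors on the other half. These results do not give the rate at a standard lifetime distribution.

In this paper we determine that rate for model (1). A Weibull log-hazard with shape $k>1$ has a single singularity, at the origin, where almost no events occur. Under the assumptions of Section 2, this one point limits the accuracy of the posterior over the whole follow-up. The lower bound holds at one fixed truth, simultaneously for all tuning parameters. With a suitably small ridge and no constrained coefficient, the hyperprior of Bremhorst and Lambert attains it without a logarithmic factor. Selecting the number of knots is polynomially better than taking it large.

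Section 2 gives the assumptions and the loss, and Section 3 describes the prior. The results are stated in Section 4 and applied to the Weibull baseline in Section 5. Section 6 discusses their scope. The proofs are in the appendices.

## 2. Model properties

### 2.1. Assumptions and likelihood

Rescale the follow-up to $[0,1]$. Write $\vartheta=(\beta_0,\beta,\gamma)$ and let $f$ be the baseline log-hazard, so that $H(t)=\int_0^te^{f}$. A star marks true values. The data $\mathbb D$ consist of $n$ independent copies $(t_i,\nu_i,w_i)$ of the observed time, the event indicator and the covariates. The following assumptions hold throughout.

**A1.** The covariates are bounded. The prior of $\vartheta$ is independent of the prior of $f$. It is supported on a compact box containing $\vartheta^*$ in its interior, where it has a positive continuous density.

**A2.** The censoring time $U\in(0,1]$ is noninformative and independent of the failure time given $w$. The probability $\Pr(U=1\mid w)$ is bounded away from zero.

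**A3.** For some $k>1$,
$$f^*(t)=(k-1)\log t+g^*(t).$$
Here $g^*$ is continuous on $[0,1]$ and $C^4$ on $(0,1]$, and $t^jg^{*(j)}(t)$ is bounded for $j\le4$.

A3 covers the Weibull, gamma and log-logistic distributions with shape $k>1$. In the Weibull case $g^*$ is constant.

With respect to a fixed measure, one observation has density

$$
\mathcal L=\exp\{\nu f(t)+\chi(H(t))\},\qquad \chi(u)=\nu\{\log(\theta\rho)-\rho u\}-\theta(1-e^{-\rho u}).\tag{2}
$$

The population density $q(t\mid w)=-\partial_tS_p(t\mid w)$ is (2) with $\nu=1$. Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or on the tuning parameters $L,\tau,\epsilon$ of Section 3. By A1,

$$
|\chi'|+|\chi''|\le C,\qquad c\,e^{f-CH}\le q\le C\,e^{f-cH}.\tag{3}
$$

### 2.2. Loss function

For an interval $I\subset[0,1]$, define

$$
d_I^2=E_w\int_I\left\{\sqrt{q(t\mid w)}-\sqrt{q^*(t\mid w)}\right\}^2dt,\qquad d=d_{[0,1]}.
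$$

This loss involves only the observable distribution, so no identifiability or sufficient follow-up condition is needed. By A2, $d\le C\mathsf h$, where $\mathsf h$ is the Hellinger distance between the laws of one observation. We prove lower bounds for $d$ and upper bounds for $\mathsf h$, so the results on $d$ also hold for $\mathsf h$.

## 3. Specification of the baseline distribution

Let $b$ be the cardinal cubic B-spline supported on $[-2,2]$. With $L$ knot intervals, and hence $L+3$ coefficients, the log-hazard is

$$
f_\phi(t)=\sum_{j=-1}^{L+1}\phi_jb_j(t),\qquad b_j(t)=b(Lt-j).
$$

Fix $r\in\{1,2,3\}$ and let $D$ be the matrix of $r$th differences. Given a penalty parameter $\tau>0$ and a ridge parameter $\epsilon>0$, the prior is

$$
\pi(\phi\mid\tau)\propto\exp\left(-\tfrac{\tau}{2}\phi^TP\phi\right),\qquad P=D^TD+\epsilon\,\mathrm{Id}.\tag{4}
$$

Bremhorst and Lambert give $\tau$ the two-stage gamma prior of Jullion and Lambert (2007). For fixed $\nu_0,a_0,b_0>0$, its marginal density is

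$$
\pi(\tau)\propto\tau^{\nu_0/2-1}(b_0+\nu_0\tau/2)^{-\nu_0/2-a_0}.\tag{5}
$$

They also fix the last coefficient at a large value. We call this variant of (4) *anchored*.

The strengths of the two parts of the penalty are measured by

$$
\lambda=\tau L^{1-2r},\qquad \mu=\tau\epsilon L.
$$

For a slowly varying spline, $\tau\phi^TP\phi$ is close to $\lambda\int (f_\phi^{(r)})^2+\mu\int f_\phi^2$.

## 4. Posterior contraction

Put $k_r=(2r+1)k+2r-1$ and

$$
s_n=n^{-2r/k_r},\qquad m_n=ns_n^k,\qquad \delta_n=\sqrt{m_n/n}=n^{-rk/k_r},\qquad \lambda_n=nm_n^{-2r}.
$$

Direct calculation, using $k>1$ for the inequalities, gives

$$
m_n^{2r}s_n^{k+2r-1}=1,\qquad m_n\ge 1/s_n,\qquad m_n\ge n^{1/(k+1)}.\tag{6}
$$

These quantities have an informal explanation. Ignoring the singularity on $[0,s]$ costs about $ns^k$ in log-likelihood, while following it down to $s$ costs about $\lambda s^{1-2r}$ in penalty. A penalty weak enough to allow this leaves about $(n/\lambda)^{1/(2r)}$ free parameters elsewhere. The three terms balance at $s=s_n$ and $\lambda=\lambda_n$.

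### 4.1. A lower bound for all tuning parameters

**Theorem 1.** *Assume A1–A3 and consider the prior (4), anchored or not. Let*
$$R_{n,L}=L^{-k}+\min(L,m_n)/n.$$
*There are $c>0$ and events $E_n$ with $\Pr^*(E_n)\to1$ on which, simultaneously for all $L\ge1$, $\tau>0$ and $\epsilon>0$,*
$$
\Pi\left(d^2\le cR_{n,L}\mid\mathbb D,L,\tau,\epsilon\right)\le\exp\left(-cn^{1/(k+1)}\right).
$$

Since $E_n$ does not depend on the tuning parameters, the bound survives any data-driven choice of them. It also survives any hyperprior, because a hierarchical posterior is a mixture of conditional posteriors. In particular:

1. For every $L$, $R_{n,L}\ge n^{-k/(k+1)}$.
2. For every $L\ge m_n$, $R_{n,L}\ge\delta_n^2$, which is larger by a power of $n$.

Thus, when $L\ge m_n$, a credible set of fixed level either misses the truth or has diameter at least $c\delta_n$, with probability tending to one.

### 4.2. The exact rate

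For the upper bounds we assume that, for some fixed $\Gamma\ge1$,

$$
L\le n^{\Gamma},\qquad n^{-\Gamma}\le\epsilon L^{2r}\le\Gamma.\tag{7}
$$

The last inequality says that $\mu\le\Gamma\lambda$, so the ridge does not dominate the roughness penalty.

**Theorem 2.** *Assume A1–A3, (7) and $L\ge m_n$, and consider the unanchored prior (4)–(5). For every interval $I\subset[0,1]$ of positive length there is a constant $M$ such that each of the following events has posterior probability tending to one in probability:*

1. $\delta_n/M\le d_I\le d\le M\delta_n$;
2. $\lambda_n/M\le\lambda\le M\lambda_n$.

The rate is therefore $\delta_n$ even on an interval where the true log-hazard is analytic. Part 2 gives the reason: the singularity determines the global penalty.

### 4.3. Two ways to do better

We say that a posterior *contracts at rate* $a_n$ if $\Pi(d>Ma_n\mid\mathbb D)\to0$ in probability for some $M$. The first improvement restores model selection.

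**Theorem 3.** *Assume A1–A3 and let $L-1$ have a Poisson(1) prior. Given $L$, consider either*

1. *a log-hazard that is constant on each of $L$ equal intervals, with independent $N(0,1)$ values, and $\bar k=\min(k,2)$; or*
2. *the unanchored prior (4) with $\tau=\epsilon=1$, and $\bar k=\min(k,8)$.*

*Then the posterior contracts at rate $n^{-\bar k/(2\bar k+2)}\sqrt{\log n}$.*

In case 2 this rate is polynomially faster than $\delta_n$ for every $k>1$. For $k\le8$ it matches, up to the logarithm, the bound that Theorem 1 gives for all $L$. In case 1, the piecewise exponential model, it is polynomially faster than $\delta_n$ whenever $(r-1)k<2r-1$.

The second improvement keeps the large basis and adds one function:

$$
f(t)=\alpha\log t+f_\phi(t),\qquad\alpha\sim\text{Uniform}[0,\bar\alpha].\tag{8}
$$

Logarithmic terms of this kind were used in hazard regression by Kooperberg, Stone and Truong (1995). The next result quantifies their benefit for P-splines.

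**Theorem 4.** *Assume A1–A3, (7) and $\bar\alpha>k-1$. Consider (8) with an independent unanchored prior (4)–(5).*

1. *If $g^*\in C^r[0,1]$ and $L\ge n^{1/(2r+1)}$, the posterior contracts at rate $n^{-r/(2r+1)}$.*
2. *If the baseline is Weibull, $L\ge\log n$ and $\epsilon L^{2r}\le1/n$, it contracts at rate $\sqrt{\log n/n}$.*

Both rates are polynomially faster than $\delta_n$, and a single prior can satisfy the conditions of both parts.

## 5. Application to the Weibull baseline

Bremhorst and Lambert simulate from a Weibull baseline with mean 8 and standard deviation 4.18, whose shape is $k=2$ up to rounding. They take $r=3$. For these values, and under A1–A2, the theorems give Table 1.

| Specification of the log-hazard | Posterior rate |
|---|---|
| P-splines, fixed $L$ | no contraction |
| P-splines, $L\ge n^{7/19}$, any $\tau,\epsilon$ | at best $n^{-6/19}$ |
| The same, under the conditions of Theorem 2 | exactly $n^{-6/19}$ |
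| P-splines, any $L,\tau,\epsilon$ | at best $n^{-1/3}$ |
| Piecewise constant or cubic, as in Theorem 3 | at worst $n^{-1/3}\sqrt{\log n}$ |
| P-splines and $\log t$, as in Theorem 4, part 2 | at worst $n^{-1/2}\sqrt{\log n}$ |

*Table 1. Rates at a Weibull baseline of shape 2, with a third order penalty.*

The exponents $6/19$ and $1/3$ differ by only $1/57$, so this comparison should not be read as a ranking in small samples. The gain from adding $\log t$ is much larger.

## 6. Discussion

For baseline hazards that vanish like a power at the origin, a global roughness penalty on equidistant knots does not replace the selection of the number of knots. No other hyperprior can repair this, since Theorem 1 covers all of them. A change of basis does.

The results use the exact likelihood, bounded covariates and truncated priors on the regression parameters. The simulations of Bremhorst and Lambert use numerical integration, a normal covariate and a fixed basis, so they are not literally an instance of our setting. Our lower bounds also concern the posterior distribution of the density. They do not imply slow rates for the regression coefficients, the survival function or a particular point estimator. Decreasing Weibull hazards, unequally spaced knots and locally adaptive penalties are not covered.

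## Appendix A. Proof of Theorem 1

Here $\pi(\vartheta,\phi)$ is the posterior density given $L,\tau,\epsilon$, and $\Pi_\tau$ is the corresponding measure. It is proper because the likelihood is at most $C^n\exp(n\|\phi\|_\infty)$. The proofs translate $\phi$ without changing its last coordinate, so they also apply to the anchored prior. Write $\Delta_sf(t)=f(t+s)-f(t)$.

### A.1. Shape near the origin

**Lemma 1.** *For each $\zeta\in(0,1)$ there are $a\in(0,1]$ and $s_0\in(0,1/12]$ with the following property. If $s\le s_0$ and $d^2\le as^k$, then $H(12s)\le Cs^k$, and there is a real number $c_f$ such that*

$$
\max_{l=0,\dots,7}\left|f(t+ls)-(k-1)\log(t/s+l)-c_f\right|\le\zeta\tag{9}
$$

*for all $t$ in a subset of $[s,2s]$ of measure at least $3s/4$.*

*Proof.* **a)** We have
$$E_w\{1-S_p(12s\mid w)\}\le2E_w\int_0^{12s}q^*+2d^2\le Cs^k.$$
Since $1-S_p\ge c\min(H,1)$, the bound on $H(12s)$ follows for small $s_0$.

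**b)** Choose $w$ with $\int_0^1(\sqrt q-\sqrt{q^*})^2\le d^2$. On $[s,9s]$ we have $q^*\ge cs^{k-1}$. Hence $|\log(q/q^*)|\le\zeta/2$ on this interval outside a set of measure $Cas/\zeta^2$. This is at most $s/4$ for small $a$.

**c)** By (2), (3), step a) and the continuity of $g^*$, the function $f(t)-(k-1)\log t-\log(q/q^*)$ is within $\zeta/2$ of a constant on $[s,9s]$ when $s_0$ is small. The intervals $[s,2s]+ls$ tile $[s,9s]$, so (9) fails on a set of measure at most $s/4$. ∎

It follows that, for all $(\vartheta,\phi)$,

$$
d^2>cL^{-k}.\tag{10}
$$

Indeed, take $16\zeta<(k-1)6^{-3}$ and $s=s_0/L$. The spline is a cubic polynomial on $[0,1/L]$, so $\Delta_s^4f_\phi(t)=0$ for $t\in[s,2s]$. But $|\Delta_1^4\log u|\ge6^{-3}$ for $u\in[1,2]$. Thus (9) holds for no $t$, and $d^2>as^k$.

### A.2. Strong penalties

Let $N(u)$ count the observed events in $[0,u]$. Let $E_n$ be the event that
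$$N(12s)\le C_0ns^k\quad\text{for all } s\ge n^{-1/(k+1)}.$$
The variable $N(12s)$ is binomial with mean at most $Cns^k$. By Chernoff's inequality, it exceeds a large multiple of $ns^k$ with probability at most $e^{-ns^k}$. Summing over $s=2^jn^{-1/(k+1)}$, $j\ge0$, and using monotonicity shows that $\Pr^*(E_n)\to1$ for large $C_0$.

**Lemma 2.** *There are $a,s_0,A>0$ such that the following holds on $E_n$. Let $s=p/L$, where $p$ is a positive integer and $n^{-1/(k+1)}\le s\le s_0$. If*
$$\mathcal E:=\lambda s^{1-2r}+\mu s\ge Ans^k,$$
*then $\Pi_\tau(d^2\le as^k)\le2e^{-ns^k}$.*

*Proof.* Let $B=\{d^2\le as^k\}$, and note that $\mathcal E=\tau(p^{1-2r}+\epsilon p)$. We construct translations near the origin that increase the posterior density on $B$.

**a) A summation by parts.** Let $\omega(y)=\sum_i\omega_iy^i$ be a real polynomial of degree at most $(2r+1)p-2r$. For $t\in[s,2s]$, define the vector $v=v^t$ by
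$$v_j=\sum_i\omega_i\,b_j\big(t+(i+r)/L\big).$$
Then $|v_j|\le\max_i|\omega_i|$, and $v_j=0$ unless $r\le j\le9p$. The spline $f_v$ vanishes outside $[0,11s]$.

Since $L\ge12p$, the first and last $r$ coordinates of $v$ vanish. Thus $D^TD$ acts on $v$ as $(-1)^r$ times the central difference of order $2r$. Shifting $v$ by one index amounts to multiplying $\omega$ by $y$. With
$$Z(y)=(y-1)^{2r}+(-1)^r\epsilon y^r,$$
we obtain, for every $\phi$,

$$
\phi^TPv=(-1)^r\sum_i(Z\omega)_i\,f_\phi(t+i/L),\tag{11}
$$

where $(Z\omega)_i$ is the coefficient of $y^i$ in $Z\omega$. Let $\kappa\in(0,1)$ be a small constant, fixed in the next step.

**b) The case $\epsilon p^{2r}\le\kappa^{2r}$.** The roots $y_1,\dots,y_{2r}$ of $Z$ satisfy $|y_j-1|^2=\epsilon^{1/r}|y_j|$. Hence $|y_j-1|\le2\epsilon^{1/(2r)}\le2\kappa/p$, and $|y_j^l-1|\le e^{2\kappa}-1$ for $0\le l\le p$. Put
$$
Y(y)=(y-1)\prod_{j=1}^{2r}(y-y_j^p),\qquad
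\omega(y)=(-1)^{r+1}p^{1-2r}(y^p-1)\prod_{j=1}^{2r}\frac{y^p-y_j^p}{y-y_j}.
$$
The last product is the factorization used to refine exponential B-splines (Unser and Blu, 2005). Each of its factors is a polynomial with $p$ coefficients of modulus at most $e^{2\kappa}$, so $|\omega_i|\le C$. The coefficients are real because the roots are closed under conjugation.

Since $Z\omega=(-1)^{r+1}p^{1-2r}Y(y^p)$, equation (11) becomes
$$\phi^TPv=-p^{1-2r}\sum_{l=0}^{2r+1}Y_l\,f_\phi(t+ls).$$
The coefficients $Y_l$ sum to zero, and they differ by $O(\kappa)$ from those of $(y-1)^{2r+1}$. If (9) holds, the sum therefore equals
$$(k-1)(\Delta_1^{2r+1}\log)(t/s)+O(\kappa+\zeta).$$
The first term is at least $(k-1)9^{-7}$. Fix $\kappa$ and $\zeta$ so that the error is at most half of this number, and take $a,s_0$ from Lemma 1. As $\epsilon p\le p^{1-2r}$, we get $\tau\phi^TPv\le-c\mathcal E$. The formula with $\phi=v$ gives $\tau v^TPv\le C\mathcal E$.

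**c) The case $\epsilon p^{2r}>\kappa^{2r}$.** Take $\omega(y)=p^{1-2r}(1+y+\dots+y^{p-1})^{2r}$. Its coefficients lie in $[0,1]$ and sum to $p$. Now (11) reads
$$
\phi^TPv=(-1)^rp^{1-2r}\Delta_s^{2r}f_\phi(t)+\epsilon\sum_i\omega_if_\phi\big(t+(i+r)/L\big).
$$
Again $\tau v^TPv\le C\mathcal E$. If (9) holds, the first term is at most $Cp^{1-2r}\le C\kappa^{-2r}\epsilon p$.

On $B$, the average over $t\in[s,2s]$ of $p^{-1}\sum_i\omega_i\exp f_\phi(t+(i+r)/L)$ is at most $H(12s)/s\le Cs^{k-1}$. By the inequalities of Markov and Jensen, the second term is at most $\epsilon p\log(4Cs^{k-1})$ outside a set of measure $s/4$. Since $k>1$, we may reduce $s_0$ so that the two terms add up to at most $-\epsilon p$. This gives $\tau\phi^TPv\le-c\mathcal E$.

**d) Conclusion.** In both cases $v^t$ does not depend on $(\vartheta,\phi)$. For each $(\vartheta,\phi)\in B$, the inequalities
$$\tau\phi^TPv^t\le-c_1\mathcal E,\qquad \tau (v^t)^TPv^t\le C_1\mathcal E$$
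hold for $t$ in a set of measure at least $s/2$. Put $\eta=\min(1,c_1/C_1)$. For such $t$, replacing $\phi$ by $\phi+\eta v^t$ increases the log-prior by at least $\eta c_1\mathcal E/2$.

By (2) and (3), the log-likelihood changes by at most $CN(12s)+CnH(12s)\le Cns^k$. For large $A$, the posterior density is therefore multiplied by at least $e^{ns^k}$. Hence
$$
1_B(\vartheta,\phi)\,\pi(\vartheta,\phi)\le2e^{-ns^k}\,\frac1s\int_s^{2s}\pi(\vartheta,\phi+\eta v^t)\,dt.
$$
Integration over $(\vartheta,\phi)$ proves the lemma. ∎

### A.3. Weak penalties

For $V\subset[0,1]$, let
$$Q(V)=\Pr(\nu=1,\ t\in V)=E_w\int_Vq(t\mid w)\Pr(U\ge t\mid w)\,dt.$$
Fix a closed interval $I\subset(0,1]$ of positive length. Let $J$ be its initial part of length $\iota\le|I|/2$, where $\iota$ is chosen below. Partition $I$ into $I\setminus J$ and $3m$ equal subintervals of $J$. Summing over these cells, put
$$T_m=\sum_V|Q(V)-Q^*(V)|.$$
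The Cauchy–Schwarz inequality gives $T_m\le2d_I$.

**Lemma 3.** *There are $\iota,C_I>0$ and $c_I\in(0,1]$ such that, for every data set of size $n\ge0$, every integer $1\le m\le c_IL$ and every $\delta>0$,*
$$
\Pi_\tau(T_m\le\delta)\le\left\{C_I\,\delta^2\,\frac{m+n+\lambda m^{2r}+\mu}{m}\right\}^{m/2}.
$$
*The same bound holds in model (8).*

For $n=0$ this is a bound on the prior, which is used in Appendix B.

*Proof.* By enlarging $C_I$, we may assume that $\delta$ is small. In model (8), regard $\alpha$ as part of $\vartheta$. Let $B=\{T_m\le\delta\}$. Until $\iota$ is fixed, constants do not depend on it.

**a) A bound on $H$.** On $B$ we have $Q(I\setminus J)\ge c$. By (3), $Q(I\setminus J)\le Ce^{-cH(\sup J)}$. Thus $H(\sup J)\le C$ on $B$. By (3) and A2, it follows that $\int_Ve^f\le CQ(V)$ for $V\subset J$.

**b) Bumps.** Divide $J$ into $m$ equal blocks $I_j$, with middle thirds $J_j$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[1/4,3/4]$ and vanishes outside $[1/8,7/8]$. For $\xi\in\mathbb R^m$, define
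$$u^\xi_l=\sum_{j=1}^m\xi_j\,\psi\big((l/L-\inf I_j)\,m/\iota\big).$$
Take $c_I=\iota/24$. Then $f_{u^\xi}$ equals $\xi_j$ on $J_j$, is bounded by $|\xi_j|$ on $I_j$, and vanishes outside $J$.

**c) The set $B$ is thin in these directions.** Suppose that $(\vartheta,\phi)$ and $(\vartheta,\phi+u^\xi)$ both lie in $B$, with $\|\xi\|_\infty\le2$. Mark quantities at the second point with a tilde. By a),
$$\|\tilde H-H\|_\infty\le C\sum_j|\xi_j|Q(I_j)\le C\left(\iota\|\xi\|_1/m+\delta\right).$$
By (2) and (3), a bound of the same form holds for $|\log(\tilde q/q)-\xi_j|$ on $J_j$. Therefore
$$\left|\log\{\tilde Q(J_j)/Q(J_j)\}-\xi_j\right|\le C_2\left(\iota\|\xi\|_1/m+\delta\right).$$
Now fix $\iota$ with $C_2\iota\le1/2$.

We have $Q^*(J_j)\ge c/m$. So $\min\{Q(J_j),\tilde Q(J_j)\}<Q^*(J_j)/2$ for at most $Cm\delta$ indices, and these contribute at most $Cm\delta$ to $\|\xi\|_1$. For every other index,
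$$|\xi_j|\le Cm|\tilde Q(J_j)-Q(J_j)|+\|\xi\|_1/(2m)+C_2\delta.$$
Summing over $j$ gives $\|\xi\|_1\le Cm\delta$.

**d) Curvature.** Put $\mathcal N=m+n+\lambda m^{2r}+\mu$ and $\eta=(m/\mathcal N)^{1/2}\le1$. Let $(\vartheta,\phi)\in B$ and $\|\xi\|_\infty\le\eta$. The $r$th differences of $u^\xi$ are bounded by $C\eta(m/L)^r$, so
$$\tau(u^\xi)^TPu^\xi\le C\eta^2(\lambda m^{2r}+\mu).$$
Along $\phi+yu^\xi$, $|y|\le1$, step a) gives $|\partial_yH|\le C\eta$ and $|\partial_y^2H|\le C\eta^2$. By (2) and (3), $|\partial_y^2\log\pi|\le C\eta^2\mathcal N=Cm$. The inequality between the geometric and arithmetic means then yields
$$\pi(\vartheta,\phi)\le\tfrac12e^{Cm}\left\{\pi(\vartheta,\phi+u^\xi)+\pi(\vartheta,\phi-u^\xi)\right\}.$$

**e) Conclusion.** Average over $\xi$ uniform on $[-\eta,\eta]^m$, integrate over $B$ and translate $\phi$. This gives
$$\Pi_\tau(B)\le e^{Cm}\sup_{\vartheta,\phi}{\Pr}_\xi\left\{(\vartheta,\phi+u^\xi)\in B\right\}.$$
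By c), the relevant set of $\xi$ has $\ell^1$-diameter at most $Cm\delta$. Its volume is at most $(2Cm\delta)^m/m!\le(2eC\delta)^m$. Hence $\Pi_\tau(B)\le(C\delta/\eta)^m$. ∎

### A.4. End of the proof

We may assume that $n$ is large, by taking $E_n$ empty otherwise.

**a)** If $L\le n^{1/(k+1)}$, then $R_{n,L}\le2L^{-k}$. By (10), the set in Theorem 1 is empty for small $c$.

**b)** Otherwise put $m=\min(L,m_n)$. By (6), $m\ge n^{1/(k+1)}$. Hence $R_{n,L}\le2m/n$ and $L(m/n)^{1/k}\ge1$. Choose a multiple $s$ of $1/L$ with
$$(m/n)^{1/k}\le s\le2(m/n)^{1/k}.$$
Then $n^{-1/(k+1)}\le s\le2s_n\le s_0$. If $\lambda s^{1-2r}+\mu s\ge Ans^k$, Lemma 2 gives the result.

**c)** In the remaining case, $\mu\le Ans^{k-1}\le An$ and, by (6),
$$\lambda m^{2r}\le An(2s_n)^{k+2r-1}m_n^{2r}\le Cn.$$
Apply Lemma 3 with $I=[1/2,1]$, with $m'=\lfloor c_Im\rfloor$ blocks and with $\delta=2(2cm/n)^{1/2}$. The posterior mass of $\{d^2\le cR_{n,L}\}$ is at most $(Cc)^{m'/2}$. This is at most $e^{-m'}$ for small $c$. ∎

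## Appendix B. Proofs of Theorems 2, 3 and 4

Constants may now depend on $\Gamma$ and on the fixed hyperparameters. A sequence of sets is *negligible* if its posterior mass tends to zero in probability.

### B.1. Published results used

Let $m\to\infty$ with $m/n\to0$, and write $\delta=\sqrt{m/n}$.

**F1** (Ghosal, Ghosh and van der Vaart, 2000, Lemma 8.1 and proof of Theorem 2.1). Suppose that the prior gives mass at least $e^{-C_1m}$ to the set where $E^*\log(\mathcal L^*/\mathcal L)$ and $E^*\log^2(\mathcal L^*/\mathcal L)$ are at most $C_1\delta^2$. Then sets of prior mass at most $e^{-4C_1m}$ are negligible. So are sets against which the truth can be tested with vanishing type I error and type II error at most $e^{-4C_1m}$.

**F2** (same paper, Theorem 7.1). Suppose that a set is covered by $e^{Cm}$ Hellinger balls of radius $C\delta$. For large $M$, such tests exist against its part at Hellinger distance more than $M\delta$ from the truth.

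**F3** (van der Vaart and van Zanten, 2008, proof of Theorem 2.1). Let $G$ be a centred Gaussian element of $C[0,1]$, with reproducing kernel Hilbert space (RKHS) $\mathbb H$ and unit ball $\mathbb H_1$. Suppose that $\Pr(\|G\|_\infty\le u)\ge e^{-Cm}$. Then, for $g\in\mathbb H$,
$$\Pr(\|G-g\|_\infty\le u)\ge e^{-Cm-\|g\|_{\mathbb H}^2/2}.$$
Given $C_1$, for large $M$ the set $\mathcal B=M\sqrt m\,\mathbb H_1+\{g:\|g\|_\infty\le u\}$ satisfies $\Pr(G\notin\mathcal B)\le e^{-4C_1m}$. It is covered by $e^{(C+M^2/2)m}$ uniform balls of radius $3u$.

**F4** (Chen and Li, 2003). If $\mathsf B_r$ is Brownian motion integrated $r-1$ times, then $\Pr(\|\mathsf B_r\|_\infty\le u)\ge\exp(-Cu^{-2/(2r-1)})$ for $0<u\le1$.

We also use Anderson's inequality: reducing the covariance of a centred Gaussian element does not decrease the probability of a symmetric convex set.

### B.2. Distances and approximation

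Define $W(f)=\int_0^1(f-f^*)^2(e^f+e^{f^*})\,dt$.

**Lemma 4.**

1. *If $f\le C$, the two moments in F1 are at most $C\{\|\vartheta-\vartheta^*\|^2+W(f)\}$.*
2. *Let $f=\alpha\log t+g$ and $\tilde f=\tilde\alpha\log t+\tilde g$, with $\alpha,\tilde\alpha\ge0$ and $\|g\|_\infty,\|\tilde g\|_\infty\le\Lambda$ for some $\Lambda\ge1$. The Hellinger distance between the laws given by $(\vartheta,f)$ and $(\tilde\vartheta,\tilde f)$ is at most*
$$C\{\|\vartheta-\tilde\vartheta\|+\|g-\tilde g\|_\infty+\Lambda|\alpha-\tilde\alpha|\}.$$

*Proof.* **a)** Since $e^x-1-x\le x^2(1+e^x)$, both moments are at most $\int(\mathcal L+\mathcal L^*)\log^2(\mathcal L/\mathcal L^*)$. By (2) and (3),
$$|\log(\mathcal L/\mathcal L^*)|\le\nu|f-f^*|(t)+C\|\vartheta-\vartheta^*\|+C\int_0^1|e^f-e^{f^*}|.$$
The last integral is at most $CW(f)^{1/2}$ by Cauchy–Schwarz. As $q+q^*\le C(e^f+e^{f^*})$, part 1 follows.

**b)** The Hellinger distance is at most the largest $L^2$-norm of the score along the segment joining the two parameters. We have $|\chi'(H)|\le C(\nu+e^{-cH})$ and $\|\nabla_\vartheta\chi\|\le C(1+\nu H)$. The part of the score due to $\vartheta$ and $g$ is therefore bounded by
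$$C(1+\nu H(t))\left(\|\vartheta-\tilde\vartheta\|+\|g-\tilde g\|_\infty\right).$$
At every parameter, (3) gives $E\{\nu H(t)^2\}\le C\int_0^\infty u^2e^{-cu}du\le C$.

**c)** The score for $\alpha$ is $\nu\log t+\chi'(H(t))\int_0^te^{f(u)}\log u\,du$. We have $|\log u|\le\Lambda$ for $u\ge e^{-\Lambda}$, and
$$\int_0^{e^{-\Lambda}}|\log u|^je^{f(u)}du\le C\Lambda^j,\qquad j=1,2.$$
So the first term of this score has $L^2$-norm at most $C\Lambda$, and the second is bounded by $C\Lambda(1+\nu H(t))$. This proves part 2. ∎

**Lemma 5.** *Let $1/L\le s\le1/2$. There is a vector $\phi^\circ$ with $f_{\phi^\circ}\le C$, $\|\phi^\circ\|_2^2\le CL$, $\|D\phi^\circ\|_2^2\le C(Ls)^{1-2r}$ and*

$$
W(f_{\phi^\circ})\le Cs^k+CL^{-2\sigma}\int_s^1t^{k-1-2\sigma}dt,\qquad\sigma=1,\dots,4.\tag{12}
$$

*There is also a step function on $L$ equal intervals that satisfies the first two bounds and (12) with $\sigma=1$.*

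*Proof.* **a)** Extend $f^*$ to $(0,4]$ by its Taylor polynomial of degree four at 1. Let $\psi_0$ be smooth, equal to zero on $(-\infty,1/2]$ and to one on $[1,\infty)$. Put
$$F(t)=f^*(s)+\psi_0(t/s)\{f^*(t)-f^*(s)\},$$
with $F=f^*(s)$ on $(-\infty,s/2]$. Write $\bar t=\max(t,s)$. By A3, $F(t)=(k-1)\log\bar t+O(1)$ and $|F^{(j)}(t)|\le C\bar t^{-j}$ for $1\le j\le4$.

**b)** Set

$$
\phi_j^\circ=\tfrac16\left\{8F\big(\tfrac jL\big)-F\big(\tfrac{j-1}L\big)-F\big(\tfrac{j+1}L\big)\right\}.\tag{13}
$$

The map $F\mapsto f_{\phi^\circ}$ is bounded in the uniform norm and reproduces cubic polynomials. Its value at $t$ uses $F$ only within $3/L\le3s$ of $t$. Taylor's formula therefore gives
$$|f_{\phi^\circ}(t)-F(t)|\le C(L\bar t)^{-\sigma}\le C.$$
Hence $e^{f_{\phi^\circ}}\le C\bar t^{k-1}$. The contribution of $[0,s]$ to $W$ is at most $Cs^{k-1}\int_0^s\{1+\log^2(t/s)\}dt\le Cs^k$. Since $F=f^*$ on $[s,1]$, (12) follows.

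**c)** We have $|\phi_j^\circ|\le C\{1+|\log\max(j/L,s)|\}$ and $|(D\phi^\circ)_j|\le C\max(j,Ls)^{-r}$. Summing squares gives the remaining bounds. The step function with values $F(j/L)$ is within $C(L\bar t)^{-1}$ of $F$, so the same argument applies to it. ∎

### B.3. Contraction under the hyperprior

In the next lemma, either $f=f_\phi$, and we put $\alpha=\alpha^\circ=0$, or $f$ is given by (8), and we put $\alpha^\circ=k-1$. Small values of $\tau$ are excluded by comparing prior masses, an idea also used by Ghosal, Lember and van der Vaart (2008). Lemma 3 supplies the estimate needed here.

**Lemma 6.** *Assume (7) and consider the unanchored prior (4)–(5). Let $\log n\le m\le L$ with $m/n\to0$, and put $\delta=\sqrt{m/n}$ and $\lambda^\circ=nm^{-2r}$. Suppose that some $\phi^\circ$ has the following two properties:*

- *$\tau(\phi^\circ)^TP\phi^\circ\le Cm$ when $\lambda=\lambda^\circ$;*
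- *$f\le C$ and $W(f)\le C\delta^2$ whenever $\|f_\phi-f_{\phi^\circ}\|_\infty\le\delta$ and $|\alpha-\alpha^\circ|\le\delta$.*

*Then $\{\lambda<\lambda^\circ/M\}$ and $\{\mathsf h>M\delta\}$ are negligible for large $M$.*

*Proof.* **a) Small balls.** The derivative $f_\phi^{(r)}$ is $L^r$ times a combination of B-splines of order $4-r$, whose coefficients are the $r$th differences of $\phi$. These B-splines sum to one and have integrals at most $1/L$. By Jensen's inequality,
$$\|f_\phi^{(r)}\|_2^2\le L^{2r-1}\|D\phi\|_2^2,\qquad\|f_\phi\|_2^2\le\|\phi\|_2^2/L.$$
Also, $\sum_{j<r}f^{(j)}(0)^2\le C(\|f\|_2^2+\|f^{(r)}\|_2^2)$. With (7), this yields
$$
\tau\phi^TP\phi\ge c\lambda\Big\{\|f_\phi^{(r)}\|_2^2+n^{-\Gamma}\sum_{j<r}f_\phi^{(j)}(0)^2\Big\}.
$$
The left side is the squared RKHS norm of $f_\phi$ under (4). The right side is its squared RKHS norm for the process
$$G(t)=(c\lambda)^{-1/2}\Big\{\mathsf B_r(t)+n^{\Gamma/2}\sum_{j<r}X_jt^j/j!\Big\},$$
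where the $X_j$ are independent standard normal variables.

The standard deviation of a linear functional is its supremum over the RKHS unit ball. So the covariance of $G$ dominates that of $f_\phi$. Since $\lambda^\circ\delta^2=m^{1-2r}$, Anderson's inequality and F4 give

$$
\Pi(\|f_\phi\|_\infty\le\delta\mid\lambda)\ge e^{-Cm-C\log n}\ge e^{-Cm},\qquad\lambda\ge\lambda^\circ.\tag{14}
$$

**b) Prior mass.** The value of $\tau$ corresponding to $\lambda^\circ$ lies in $[n^{-C},n^C]$. By (5), the event $\lambda\in[\lambda^\circ,2\lambda^\circ]$ has prior mass at least $n^{-C}$. The same holds for the event $\{\|\vartheta-\vartheta^*\|\le\delta,\ |\alpha-\alpha^\circ|\le\delta\}$. Together with (14), F3 and Lemma 4, this verifies the hypothesis of F1 for some $C_1$.

**c) A test based on counts.** Take $I=[1/2,1]$ and $m'=\lfloor c_Im\rfloor$. Let $\hat Q$ be the empirical version of $Q$. Under any parameter, the sum $\sum_V|\hat Q(V)-Q(V)|$ over the $3m'+1$ cells has mean at most $2\delta$. By the bounded differences inequality, it exceeds $2\delta+x$ with probability at most $e^{-nx^2/2}$.

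Reject the truth when $\sum_V|\hat Q(V)-Q^*(V)|>M_1\delta/2$. By F1, this test shows that $\{T_{m'}>M_1\delta\}$ is negligible for large $M_1$.

**d) Small penalties.** Suppose that $\lambda<\lambda^\circ/M_2$. Then $\lambda m^{2r}+\mu\le(1+\Gamma)n/M_2$. Lemma 3, applied with no data, gives
$$\Pi(T_{m'}\le M_1\delta\mid\lambda)\le\left\{CM_1^2\,(m/n+1/M_2)\right\}^{m'/2}.$$
This is at most $e^{-4C_1m}$ for large $M_2$ and $n$. By F1 and c), $\{\lambda<\lambda^\circ/M_2\}$ is negligible.

**e) The remaining penalties.** By scaling (14), F3 applies to the prior with $\lambda=\lambda^\circ/M_2$ and $u=\delta\sqrt{M_2}$. The resulting set $\mathcal B$ is convex and symmetric. Hence $\Pi(f_\phi\notin\mathcal B\mid\lambda)\le e^{-4C_1m}$ for all $\lambda\ge\lambda^\circ/M_2$. By F1 and d), $\{f_\phi\notin\mathcal B\}$ is negligible.

Elements of $\mathcal B$ have uniform norm at most $n^C$, because $\|f_\phi\|_\infty^2\le\|\phi\|_2^2\le\phi^TP\phi/\epsilon$. By Lemma 4, the set $\{f_\phi\in\mathcal B\}$ is covered by $n^Ce^{Cm}$ Hellinger balls of radius $C\delta$. Since $\log n\le m$, F2 and F1 complete the proof. ∎

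### B.4. Proof of Theorem 2

**a) Upper bound.** Take $m=m_n$. Apply Lemma 5 with $s=s_n$ and $\sigma=r$, which is allowed since $L\ge m_n\ge1/s_n$. By (6),
$$W(f_{\phi^\circ})\le Cs_n^k+Cm_n^{-2r}s_n^{1-2r}\le C\delta_n^2.$$
At $\lambda=\lambda_n$, we have $\tau(\phi^\circ)^TP\phi^\circ\le C\lambda_n(s_n^{1-2r}+\Gamma)\le Cm_n$. Moreover, $W(f_{\phi^\circ}+g)\le C\{W(f_{\phi^\circ})+\|g\|_\infty^2\}$ when $\|g\|_\infty\le1$. By Lemma 6, $\{d>M\delta_n\}$ and $\{\lambda<\lambda_n/M\}$ are negligible for some $M$.

**b) Large penalties.** Let $a,A$ be as in Lemma 2, and take $M_3\ge1$ with $aM_3^k\ge M^2$. Choose a multiple $s$ of $1/L$ in $[M_3s_n,2M_3s_n]$. Then $d\le M\delta_n$ implies $d^2\le as^k$.

Put $M_4=A(2M_3)^{k+2r-1}$. If $\lambda>M_4\lambda_n$, then $\lambda s^{1-2r}\ge Ans^k$ by (6). Apply Lemma 2 and integrate over the posterior of $\tau$. On $E_n$, for large $n$,
$$\Pi(\lambda>M_4\lambda_n,\ d\le M\delta_n\mid\mathbb D)\le2e^{-m_n}.$$
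By a), $\{\lambda>M_4\lambda_n\}$ is negligible.

**c) Local lower bound.** By shrinking $I$, we may assume that it is closed and avoids the origin. If $\lambda\le M_4\lambda_n$, then $\lambda m_n^{2r}+\mu\le Cn$. Lemma 3 with $m'=\lfloor c_Im_n\rfloor$ gives
$$\Pi_\tau(d_I\le\delta_n/M_5)\le(C/M_5^2)^{m'/2}.$$
This tends to zero for large $M_5$. Together with b), this proves the theorem. ∎

### B.5. Proof of Theorem 3

We follow the usual argument for random series priors (Shen and Ghosal, 2015), with Lemma 5 as the approximation step.

**a)** Put $L^\circ=\lceil n^{1/(\bar k+1)}\rceil$ and $m=L^\circ\log n$. Apply Lemma 5 with $L=L^\circ$ and $s=1/L^\circ$, taking $\sigma=1$ in case 1 and $\sigma=4$ in case 2. The approximant has $W\le C(L^\circ)^{-\bar k}\log n\le Cm/n$.

In both cases, the eigenvalues of the prior precision matrix lie in $[1,65]$, and $\|\phi^\circ\|_2^2\le CL^\circ$. Therefore
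$$\Pi\left(L=L^\circ,\ \|\phi-\phi^\circ\|_\infty\le n^{-1/2},\ \|\vartheta-\vartheta^*\|\le n^{-1/2}\right)\ge e^{-Cm}.$$
By Lemma 4, the hypothesis of F1 holds for some $C_1$.

**b)** For large $M$, Poisson and Gaussian tail bounds show that the complement of $\{L\le ML^\circ,\ \|\phi\|_\infty\le n\}$ has prior mass at most $e^{-4C_1m}$. By Lemma 4, the set itself is covered by $e^{Cm}$ Hellinger balls of radius $C\sqrt{m/n}$. F1 and F2 give the rate $\sqrt{m/n}$. ∎

### B.6. Proof of Theorem 4

In model (8), suppose that $\|f_\phi-g^*\|_\infty\le C\delta$ and $|\alpha-(k-1)|\le\delta$. Then $f\le C$, since $\alpha\ge0$, and $W(f)\le C\delta^2\int_0^1(1+\log^2t)\,dt$. To apply Lemma 6, it thus suffices to find $\phi^\circ$ with $\|f_{\phi^\circ}-g^*\|_\infty\le C\delta$ and with $\tau(\phi^\circ)^TP\phi^\circ\le Cm$ at $\lambda=\lambda^\circ$.

**a)** For part 1, take $m=n^{1/(2r+1)}$, so that $\delta=m^{-r}$ and $\lambda^\circ=m$. Apply (13) to a $C^r$ extension of $g^*$. The uniform error is at most $CL^{-r}\le C\delta$, and the penalty is at most $C(\lambda+\mu)\le Cm$.

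**b)** For part 2, take $m=\log n$ and let every $\phi_j^\circ$ equal the constant $g^*$. The error is zero and $D\phi^\circ=0$. The penalty is at most $C\mu=C\epsilon L^{2r}\lambda^\circ\le C$. ∎
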